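# Rounding and descent: short proofs of covering number estimates for Legendre Mercer kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $P_l$ be the Legendre polynomials on $[0,1]$ and let $K(x,y)=\sum_{l\ge0}a_lP_l(x)P_l(y)$, where $a_l>0$ and $\sum a_l<\infty$. We give short proofs of the upper estimates of Sheng, Wang and Li for the covering number of a ball of $\mathcal H_K$ in the uniform norm. For $a_l=(1+l)^{-\alpha}$, $\alpha\ge2$, we obtain their estimate with the stated constants and on the stated range of radii. For $\sum l^{4s}a_l<\infty$ we obtain a stronger estimate, after correcting an exponent and setting aside the radii for which one disk suffices. Their lower estimate is proved with its eigenvalue hypothesis reversed. We show that these corrections are needed. The upper estimates use only rounding of coefficients and the perceptron argument.

*Keywords:* Mercer kernel Hilbert spaces; Covering number; Legendre polynomials; Perceptron

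## 1. Introduction

Let $P_l$ be the Legendre polynomial of degree $l$ on $[0,1]$, with $P_l(1)=1$. We need only the classical facts (see [7])

$$\int_0^1P_lP_j\,dx=\frac{\delta_{l,j}}{2l+1},\qquad |P_l(x)|\le1,\qquad |P_l'(x)|\le l(l+1),\qquad x\in[0,1].\tag{1}$$

The third follows from the second by induction, since $P_{l+1}'-P_{l-1}'=2(2l+1)P_l$.

Given $a_l>0$ with $A:=\sum_{l\ge0}a_l<\infty$, consider the Mercer kernel

$$K(x,y)=\sum_{l=0}^{\infty}a_lP_l(x)P_l(y)=\langle\Phi(x),\Phi(y)\rangle,\qquad \Phi(x):=\big(\sqrt{a_l}\,P_l(x)\big)_{l\ge0}\in\ell^2.\tag{2}$$

Its reproducing kernel Hilbert space $\mathcal H_K$ consists of the functions

$$f_c(x)=\langle c,\Phi(x)\rangle,\qquad c\in\ell^2,\qquad \|f_c\|_K=\|c\|.\tag{3}$$

Indeed, the series converges uniformly, $f_c$ determines $c$ by orthogonality, and $K(\cdot,y)=f_{\Phi(y)}$ has the reproducing property.

Let $B_R=\{f_c:\|c\|\le R\}$. We denote by $\mathcal N(\eta)$ the least number of closed disks of radius $\eta$ in $C[0,1]$ that cover $B_R$, or equivalently its closure. Such numbers control the sample error in kernel learning [1].

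Zhou [10,11] related covering numbers to the norms of inverse kernel matrices. Following this approach, Sheng, Wang and Li [6] stated two upper estimates for the kernels (2), which we regard as their main result, and one lower estimate. Their arguments involve Lagrange interpolation, Gauss quadrature, the distribution of the Legendre zeros and norming sets.

Later work uses the series expansion directly. Kühn [4], for Gaussian kernels, and Gonzalez and Jordão [2], for zonal kernels, discard a tail of the series and apply a volume estimate to what remains. For $a_l=(1+l)^{-\alpha}$ this gives the order $(R/\eta)^{2/(\alpha-1)}\ln(R/\eta)$ for $\ln\mathcal N(\eta)$. When $2<\alpha<3$, that falls short of the order $(R/\eta)\ln(R/\eta)$ asserted in [6]. The work closest to ours is that of Takhanov [8], who covers the tail instead of discarding it. His Theorem 1 reaches the required order, with unspecified constants, by means of Rogers' covering bound, the dual Sudakov inequality and Dudley's entropy integral.

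We keep the division into a head and a tail, and replace those three tools by two elementary steps. The head is covered by rounding its coefficients, a device found already in Kolmogorov and Tikhomirov [3]. The tail is covered by repeatedly correcting it at a point where the error is large. This is Novikoff's perceptron argument [5], and its use for covering numbers on finite sets is known from Zhang [9]. Neither device is new. Our contribution is to show that together they give the upper estimates of [6], explicit constants included, without interpolation, inverse matrices, volumes or probability.

Our theorems carry the same numbers as their counterparts in [6]. Section 2 proves the lower estimate by the standard volume comparison. Section 3 treats smooth kernels, for which rounding suffices. Section 4 treats $a_l=(1+l)^{-\alpha}$. Theorems 2.1 and 3.1 of [6] are false as printed, and Remarks 2.1 and 3.1 explain the corrections. Theorem 4.1 of [6] is proved exactly as printed. The inverse matrix bound in [6, Lemma 2.1] is neither used nor reproved.

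Throughout, $\rho=R/\eta$ and $T_n=\sum_{l\ge n}a_l$. We write $\Phi_n(x)$ for $\Phi(x)$ with its first $n$ entries replaced by zeros. Thus

$$f_c(x)=h_c(x)+\langle c,\Phi_n(x)\rangle,\qquad h_c:=\sum_{l<n}c_l\sqrt{a_l}\,P_l,\qquad \|\Phi_n(x)\|^2\le T_n.\tag{4}$$

## 2. The lower estimate

The eigenvalues of $K$ on $L^2[0,1]$ are $\lambda_l=a_l/(2l+1)$. These are the numbers called $a_l$ in Section 2 of [6].

**Theorem 2.1.** *Let $C'>0$ and $\alpha>2$, and suppose that $\lambda_{l-1}\ge C'l^{-\alpha}$ for all $l\ge1$. Put $c_0=1/\sqrt{C'}$. Then for $0<\eta\le R/(2c_0)$,*

$$\ln\mathcal N(\eta)\ge\frac{\ln2}{2^{1+2/\alpha}c_0^{2/\alpha}}\left(\frac R\eta\right)^{2/\alpha}.\tag{5}$$

**Proof.** Let $w=(\rho/(2c_0))^{2/\alpha}\ge1$ and $n=\lfloor w\rfloor\ge w/2$. If $f_c$ is a polynomial of degree less than $n$, then

$$\|f_c\|_{L^2}^2=\sum_{l<n}\lambda_lc_l^2\ge c_0^{-2}n^{-\alpha}\|c\|^2\ge\frac{4\eta^2}{R^2}\|c\|^2.$$

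So $B_R$ contains the $L^2$-ball of radius $2\eta$ in the $n$-dimensional space of these polynomials. A disk of radius $\eta$ in $C[0,1]$ meets this space inside an $L^2$-ball of radius $\eta$. Comparing volumes gives $\mathcal N(\eta)\ge2^n\ge2^{w/2}$, which is (5). □

**Remark 2.1.** In [6] the hypothesis is that $\lambda_l$ decreases and $\lambda_{l-1}\le C'l^{-\alpha}$, although the proof there uses the opposite inequality. The printed hypothesis holds for $a_l=q^l$, $0<q<1$, and in this case $\ln\mathcal N(\eta)=O(\ln^2\rho)$ by Corollary 3.1 below. Hence Theorem 2.1 and Corollary 2.1 of [6] fail as printed.

## 3. Smooth kernels

**Theorem 3.1.** *Let $s\ge1$ be an integer, let $\sum l^{4s}a_l<\infty$, and suppose that*

$$C_1\ge\frac{(2s)^{2s}}{(s-1)!}\Big(\sum_{l\ge s+1}l^{4s}a_l\Big)^{1/2},\qquad 0<\eta\le2RC_1s^{-s}.$$

*Put $u=(2RC_1/\eta)^{1/s}$ and $v=\max\{s,\sqrt u\}$. If $\eta\ge R\sqrt A$, then $\mathcal N(\eta)=1$. If $\eta<R\sqrt A$, then*

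$$\ln\mathcal N(\eta)\le(1+v)\ln\big[3(1+v)\rho\sqrt A\big],\tag{6}$$

*and in particular*

$$\ln\mathcal N(\eta)\le(1+2u)\ln\Big[16\sqrt A\,(1+2u)^{1/2}(2C_1)^{1/s}\,4^{u}\rho^{1+1/s}\Big].\tag{7}$$

**Corollary 3.1.** *If $a_l=q^l$ with $0<q<1$, then $\ln\mathcal N(\eta)=O(\ln^2\rho)$ as $\rho\to\infty$.*

Both statements come from the following lemma.

**Lemma 3.1 (rounding).** *Let $n\ge1$ and $\delta>0$. The set $\{h_c:\|c\|\le R\}$ can be covered by $\prod_{l<n}\lceil nR\sqrt{a_l}/\delta\rceil$ disks of radius $\delta$. Consequently,*

$$\mathcal N(\eta)\le\big(1+2n\rho\sqrt A\big)^n\qquad\text{whenever }R\sqrt{T_n}\le\eta/2.\tag{8}$$

**Proof.** The coefficient of $P_l$ in $h_c$ lies in $[-R\sqrt{a_l},R\sqrt{a_l}]$. Cut this interval into $\lceil nR\sqrt{a_l}/\delta\rceil$ equal parts, and move the coefficient to the nearest midpoint. Each of the $n$ coefficients moves by at most $\delta/n$. Since $|P_l|\le1$, the function moves by at most $\delta$.

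For (8), take $\delta=\eta/2$ and note that $|f_c-h_c|\le R\sqrt{T_n}$ by (4). □

**Proof of Theorem 3.1.** Every $f\in B_R$ satisfies $|f|\le R\sqrt A$, which settles the first case. Suppose now that $\rho\sqrt A>1$, and take $n=\lfloor v\rfloor+1$. Then $n\ge s+1$ and $n^2\ge u$, so

$$T_n\le n^{-4s}\sum_{l\ge s+1}l^{4s}a_l\le u^{-2s}C_1^2=\frac{\eta^2}{4R^2}.$$

Thus (8) applies and gives (6). The restriction on $\eta$ says that $u\ge s$. Hence $v\le u$ and $3(1+v)\le6u$. Since $u\rho=(2C_1)^{1/s}\rho^{1+1/s}$, we obtain (7). □

**Proof of Corollary 3.1.** Here $T_n=q^n/(1-q)$, so (8) applies with $n=O(\ln\rho)$. □

**Remark 3.1.** Theorem 3.1 of [6] is (7) with $A$ in place of $\sqrt A$ and without the distinction of cases. The square root is present in the proof there until the last display.

The printed form cannot hold in general. Replacing $(a_l,R,C_1)$ by $(\tau^2a_l,R/\tau,\tau C_1)$ preserves the hypotheses, the set $B_R$ and the number $u$. But it multiplies the argument of the printed logarithm by $\tau$, which may be arbitrarily small. The distinction of cases is also needed: if $\eta=2RC_1s^{-s}$ and $C_1\to\infty$, the right side of (7) tends to $-\infty$.

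The printed form does follow from (6) whenever $\eta<R\sqrt A$ and $4^u\sqrt A\ge1$. The second condition always holds if $A\ge1$, and for any fixed kernel both hold once $\eta$ is small.

## 4. Kernels with polynomially decaying coefficients

In this section $a_l=(1+l)^{-\alpha}$ with $\alpha\ge2$.

**Theorem 4.1.** *Let $0<\eta\le R/2$. For every integer $n\ge1$,*

$$\mathcal N(\eta)\le\Big(1+\tfrac32n\rho\Big)^n(16\rho)^{4k},\qquad k=\left\lfloor\frac{36\rho^2}{(\alpha-1)n^{\alpha-1}}\right\rfloor.\tag{9}$$

*If in addition $\eta\le3R/\sqrt{(\alpha-1)2^{\alpha-7}}$, then*

$$\ln\mathcal N(\eta)\le\frac{3}{\sqrt{(\alpha-1)2^{\alpha-11}}}\,\frac R\eta\,\ln\left[\frac{3}{(\alpha-1)^2\sqrt{2^{\alpha-17}}}\left(\frac R\eta\right)^2\right].\tag{10}$$

For $\alpha>2$, inequality (10) is Theorem 4.1 of [6]. The proof there requires a number of nodes that is at least of order $\rho^{2/(\alpha-1)}$ and at most of order $\rho$, which is impossible for $2<\alpha<3$ and large $\rho$. The proof below includes this range.

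We need two lemmas. The first approximates a vector on finitely many test directions, and the second supplies the directions.

**Lemma 4.1 (descent; cf. [5,9]).** *Let $T,\varepsilon>0$, let $V\subset\ell^2$ be a finite set of vectors with $\|z\|^2\le T$ for $z\in V$, and put $k=\lfloor TR^2/\varepsilon^2\rfloor$. There is a set $G\subset\ell^2$ with $|G|\le(2|V|+1)^k$ such that, for each $c$ with $\|c\|\le R$, some $g\in G$ satisfies*

$$\|c-g\|\le R,\qquad|\langle c-g,z\rangle|\le\varepsilon\quad\text{for all }z\in V.$$

**Proof.** Let $G$ consist of the sums of $k$ terms, each equal to $0$ or to $\pm(\varepsilon/T)z$ with $z\in V$. Start from $r=c$. As long as $\langle r,z\rangle>\varepsilon$ for some $z\in V\cup(-V)$, replace $r$ by $r-(\varepsilon/T)z$. Since

$$\Big\|r-\frac\varepsilon Tz\Big\|^2<\|r\|^2-\frac{2\varepsilon^2}T+\frac{\varepsilon^2}T=\|r\|^2-\frac{\varepsilon^2}T,$$

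the process stops after at most $k$ steps. Take $g=c-r$ for the final $r$. □

**Lemma 4.2.** *If $m\ge1$ is an integer, $x,y\in[0,1]$ and $|x-y|\le1/(2m^2)$, then $\|\Phi(x)-\Phi(y)\|^2\le5/m$.*

**Proof.** Apply the derivative bound in (1) for $l<m$ and the bound $|P_l|\le1$ for $l\ge m$. As $a_l\le(1+l)^{-2}$,

$$\|\Phi(x)-\Phi(y)\|^2\le\sum_{l<m}\frac{(1+l)^2}{4m^4}+\sum_{l\ge m}\frac4{(1+l)^2}\le\frac1{4m}+\frac4m\le\frac5m.\qquad\square$$

**Proof of Theorem 4.1.** Let $m=\lceil180\rho^2\rceil$, and let $Y$ be the set of midpoints of the $m^2$ equal subintervals of $[0,1]$. By (4) we may apply Lemma 4.1 with

$$V=\{\Phi_n(y):y\in Y\},\qquad T=\frac{n^{1-\alpha}}{\alpha-1}\ge T_n,\qquad\varepsilon=\frac\eta6.$$

The resulting $k$ is the one in (9). Since $m\le181\rho^2$, we have $|G|\le(2m^2+1)^k\le(16\rho)^{4k}$.

Given $\|c\|\le R$, take the vector $g\in G$ provided by the lemma. For $x\in[0,1]$ and a nearest point $y\in Y$, Lemma 4.2 gives

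$$|\langle c-g,\Phi_n(x)\rangle|\le|\langle c-g,\Phi_n(y)\rangle|+R\,\|\Phi(x)-\Phi(y)\|\le\frac\eta6+R\sqrt{\frac5m}\le\frac\eta3.$$

So the tails in (4) are covered by $|G|$ disks of radius $\eta/3$. By Lemma 3.1, the heads are covered by at most $(1+\frac32n\rho)^n$ disks of radius $2\eta/3$. Adding the centers proves (9).

To obtain (10), it remains to choose $n$ and compare constants. Put

$$\beta=\alpha-1\ge1,\qquad t=\frac{24\rho}{\sqrt{\beta2^\beta}},\qquad Q=\frac{768\rho^2}{\beta^22^{\beta/2}},\qquad W=\frac72\,t^3\rho.$$

The additional hypothesis says that $t\ge1$, and (10) says that $\mathcal N(\eta)\le Q^{4t}$. The function $2^{\beta/2}\beta^{-5/2}$ has minimum $(e\ln2/5)^{5/2}>1/12$, attained at $\beta=5/\ln2$. Therefore

$$Q^2=\frac{128}3\,2^{\beta/2}\beta^{-5/2}\,t^3\rho\ge W,$$

and it suffices to show that $\mathcal N(\eta)\le W^{2t}$.

Take $n=\lfloor t\rfloor+1$, so that $2\le n\le2t$ and $n>t$. Using $t\rho\ge2$, we get

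$$1+\tfrac32n\rho\le1+3t\rho\le W,\qquad k\le\frac{t^2}{16}\Big(\frac2n\Big)^\beta\le\frac{t^2}{8n}\le\frac t8.$$

If $k=0$, then (9) gives $\mathcal N(\eta)\le W^n\le W^{2t}$. If $k\ge1$, then $t\ge8$, so $16\rho\le W$ and $n+4k\le t+1+t/2\le2t$. Now (9) gives $\mathcal N(\eta)\le W^{n+4k}\le W^{2t}$. □

Another choice of $n$ gives a better order than (10) when $\alpha>2$. We record it next to the lower estimate.

**Corollary 4.1.** *For $a_l=(1+l)^{-\alpha}$, $\alpha\ge2$, and $0<\eta\le R/(2\sqrt2)$,*

$$\frac{\ln2}2\left(\frac{\rho}{2\sqrt2}\right)^{2/(\alpha+1)}\le\ln\mathcal N(\eta)\le148\,\rho^{2/\alpha}\ln(16\rho).$$

**Proof.** Since $\lambda_{l-1}\ge\frac12l^{-(\alpha+1)}$, the left inequality is Theorem 2.1 with exponent $\alpha+1$ and $c_0=\sqrt2$. For the right one, take $n=\lceil\rho^{2/\alpha}\rceil$ in (9). Then $n\le2\rho^{2/\alpha}\le2\rho$, $k\le36\rho^{2/\alpha}$ and $1+\frac32n\rho\le(16\rho)^2$. □
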